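# The Computational Price of Low Rank in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a low rank vector of $q$ regression functions can be estimated in polynomial time. For bounded rank, and any function class with the symmetries of a wavelet ball, the minimax risk is that of a single response plus $q/n$. The polynomial time risk has one more term: the squared separation radius for *testing* a single function at noise variance $\sqrt q/n$. One estimator, which knows neither the class nor the rank, attains this risk up to logarithms. Under a hypergraphic planted clique conjecture, no polynomial time estimator improves on it by a power of $n$. A computational gap therefore appears already with one covariate and rank one. For functions of bounded variation and $q=n^{1/3}$, the two rates are $n^{-2/3}$ and $n^{-5/8}$. We also give the rates for Besov classes with growing rank and for sparse additive models.

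## 1. Introduction

Consider estimating $m(x)=\mathbb E(Y\mid X=x)$ from $n$ observations, when there are $p$ covariates and $q$ responses, and the coordinates of $m$ are linear combinations of $r$ unknown functions. If the coefficients of these combinations were given, there would be only $r$ regressions to fit. A reduced rank method aims to do nearly as well without them, paying about $rq/n$ in squared error. For linear models a truncated singular value decomposition achieves this (Bunea, She and Wegkamp, 2011).

Foygel, Horrell, Drton and Lafferty (2013) carried the idea to additive models. They defined functional nuclear norms, derived algorithms that alternate linear smoothing with shrinkage of singular values, and studied consistency as $p$ and $q$ grow. A kernel version appears in Wang and Zhou (2020). This leaves open whether a feasible nonparametric procedure can fit $q$ related functions for the price of $r$.

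We answer this question for a broad family of function classes. For a *single* function observed at noise variance $v$, let $\mathcal E(v)$ be the minimax risk of estimation, and let $\mathcal T(v)$ be the squared minimax radius for testing whether the function is zero. For bounded rank we show that

$$
\begin{aligned}
\text{minimax risk:}&\quad \mathcal E(1/n)+q/n,\\
\text{polynomial time risk:}&\quad \mathcal E(1/n)+q/n+\mathcal T(\sqrt q/n).
\end{aligned}
$$

Theorem 5.3 is the precise statement. Only the lower bound in the second line rests on a conjecture.

The testing radius arises as follows. Until the relevant directions in $\mathbb R^q$ are known, the natural evidence about a basis coefficient is the squared length of a $q$-vector, which fluctuates by $\sqrt q/n$. A signal that can merely be detected at this noise level reveals those directions, up to an error of order $q/n$. After that, the noise level falls to $1/n$.

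The closest earlier work concerns sparse low rank matrices. Bunea, She and Wegkamp (2012) obtain oracle inequalities by exhaustive search. Yang, Ma and Buja (2016) and Ma, Ma and Sun (2020) give efficient procedures when the singular values are large. Planted clique lower bounds for sparse principal components and submatrices are due to Berthet and Rigollet (2013), Ma and Wu (2015), and Wang, Berthet and Samworth (2016). Screening by squared length is the diagonal thresholding of Johnstone and Lu (2009), whose suboptimality was analyzed by Birnbaum et al. (2013). Testing radii are the subject of Ingster and Suslina (2003). Our contribution is to identify the computational price with a testing radius, simultaneously for all the classes considered and with no condition on singular values.

Section 2 defines the classes, and Section 3 computes their testing radius. Section 4 presents the estimator, and Section 5 proves the matching bounds. Section 6 transfers the results from white noise to random design, and Section 7 works out examples.

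## 2. Symmetric Classes of Low Rank Functions

We begin in the white noise model. Expanding $m$ in an orthonormal system $\psi_1,\dots,\psi_N$ gives the observation

$$
Y=\Theta+n^{-1/2}W\in\mathbb R^{N\times q},\tag{2.1}
$$

where $W$ has independent standard normal entries. The loss is $\|\hat\Theta-\Theta\|_F^2$. We write $\Theta_S$ for the rows with indices in $S$, and call a squared Euclidean or Frobenius norm an *energy*.

The indices are divided into $L$ *levels*, and each level is divided into *groups* of equal size. In an additive wavelet expansion, a level is a resolution, and a group holds the coefficients of one covariate at that resolution. A *block* is a single index, a group or a level.

A class $\mathcal F\subset\mathbb R^N$ is *solid* if $\theta\in\mathcal F$ and $|\theta'_\lambda|\le|\theta_\lambda|$ for all $\lambda$ imply $\theta'\in\mathcal F$. A solid class is *symmetric* if each member supported on one level stays in $\mathcal F$ when the groups of that level are permuted, or the entries within a group are permuted. Convexity is not required. Sobolev and Besov bodies are symmetric, as are their additive versions, with or without a bound on the number or total norm of the components. The parameter space is

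$$
\mathcal M_r(\mathcal F)=\{\Theta:\ \operatorname{rank}\Theta\le r,\ \ \Theta w\in\mathcal F\text{ whenever }\|w\|\le1\}.
$$

Put $\ell=\log n$ and $R=\sup_{\mathcal F}\|\theta\|$. Everything may vary with $n$, subject to $N,q,R\le n^{C_0}$, $L\le\ell^{C_0}$ and $R^2\ge1/n$. The rank is fixed except in Section 7.2. We write $x\lesssim y$ if $x\le\ell^Cy$ for some constant $C$ and all large $n$, and $x\approx y$ if the reverse also holds. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. Running time is counted in real arithmetic, with Gaussian sampling and eigendecomposition as polynomial time operations.

For a single response $y\sim N(\theta,vI_N)$, let $\mathcal E(v)$ be the minimax squared error over $\mathcal F$. Let $\mathcal T(v)$ be the infimum of those $\rho\ge0$ for which some test of $\theta=0$ against $\{\theta\in\mathcal F:\|\theta\|^2>\rho\}$ has worst case error probabilities summing to at most $1/2$. Define also

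$$
\mathcal I(v)=\sup_{\theta\in\mathcal F}\sum_\lambda\min(\theta_\lambda^2,v).
$$

We use two classical facts (Donoho, Liu and MacGibbon, 1990; Donoho and Johnstone, 1994). Placing independent random signs on $\min(|\theta_\lambda|,\sqrt v)$ shows that $\mathcal E(v)\ge c\,\mathcal I(v)$ for solid classes. Conversely, if $\operatorname{thr}$ denotes hard thresholding at $2\ell\sqrt v$, then

$$
\|\operatorname{thr}(y)-\theta\|^2\le9\ell^2\,\mathcal I(v)\tag{2.2}
$$

whenever all noise entries are at most $\ell\sqrt v$ in magnitude. Thus $\mathcal E(1/n)\approx\mathcal I(1/n)\ge1/n$.

## 3. The Testing Radius

Call $\theta$ *invisible at $v$* if $\|\theta_B\|^2\le v\sqrt{|B|}$ for every block $B$, and set

$$
\mathcal U(v)=\sup\{\|\theta\|^2:\ \theta\in\mathcal F\text{ is invisible at }v\}.
$$

For a solid class, rescaling shows that $\mathcal U(cv)\le c\,\mathcal U(v)$ when $c\ge1$.

We record a tail bound. If $z\sim N(\zeta,vI_k)$, then with probability at least $1-2e^{-x}$ the statistic $\|z\|^2-vk$ is within $2\sqrt{(v^2k+2v\|\zeta\|^2)x}+2vx$ of $\|\zeta\|^2$ (Birgé, 2001). Take $x=\ell^2$ and any $\tau\ge\ell^3v\sqrt k$. For large $n$ the deviation is at most $(\|\zeta\|^2+\tau)/4$, so w.o.p.

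$$
\|z\|^2-vk>\tau\ \Rightarrow\ \|\zeta\|^2\ge\tau/2,
\qquad
\|z\|^2-vk\le\tau\ \Rightarrow\ \|\zeta\|^2\le2\tau.\tag{3.1}
$$

**Proposition 3.1.** *Let $\mathcal F$ be symmetric and $v>0$. There are powers of two $1\le s\le P$, $1\le k\le D$ and $t\le1$, and a level with at least $P$ groups of size at least $D$, such that*

$$
kt\le\sqrt D,\qquad skt\le\sqrt{PD},\qquad sktv\gtrsim\mathcal U(v).\tag{3.2}
$$

*Moreover, $\mathcal F$ contains every vector on this level that has at most $s$ nonzero groups, at most $k$ nonzero entries per group, and squared entries at most $tv$.*

*Proof.* Take an invisible $\theta\in\mathcal F$ with energy at least $\mathcal U(v)/2$. Keep only its most energetic level, of energy $e$. Deleting entries with square below $e/(2N)$ loses at most half of $e$.

The remaining ratios $\theta_\lambda^2/v$ fall in $O(\ell)$ dyadic intervals. Keep the interval with the most energy, and round the ratios down to its left endpoint $t$. Classify the groups dyadically by their number of nonzero entries, keep the class with the most energy, and reduce that number to a common power of two $k$. Finally, reduce the number of nonzero groups to a power of two $s$.

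The resulting vector is invisible, belongs to $\mathcal F$, and has energy $sktv\gtrsim\mathcal U(v)$. Invisibility for the three kinds of block gives $t\le1$ and the first two inequalities in (3.2), with $P$ and $D$ the actual number and size of the groups. Round $P$ and $D$ down to powers of two and halve $t$. The last assertion follows from symmetry. ∎

**Proposition 3.2.** *For symmetric classes, $\mathcal T(v)\approx\mathcal U(v)$.*

*Proof.* Reject when some block has $\|y_B\|^2-v|B|>\ell^3v\sqrt{|B|}$. By (3.1), this test shows that $\mathcal T(v)\le\mathcal U(2\ell^3v)\lesssim\mathcal U(v)$.

For the converse we use Ingster's second moment method, with the parameters of Proposition 3.1. Divide $P$ groups into $s$ equal sets and choose one group uniformly from each. Divide $D$ indices of each chosen group into $k$ equal sets and choose one index from each. Give these entries the values $\pm\sqrt{tv/2}$ with independent signs. For two independent draws $\theta,\theta'$,

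$$
\mathbb E e^{\langle\theta,\theta'\rangle/v}
=\Big[1+\frac sP\Big\{\Big(1+\frac kD\big(\cosh\tfrac t2-1\big)\Big)^k-1\Big\}\Big]^s
\le\exp\Big(\frac{s^2k^2t^2}{2PD}\Big)\le e^{1/2}.\tag{3.3}
$$

Here we used (3.2), together with $\cosh x-1\le x^2$ and $e^x-1\le2x$ on $[0,1]$. The total variation distance from the mixture to the null is at most $\frac12(e^{1/2}-1)^{1/2}<\frac12$. Hence $\mathcal T(v)\ge sktv/2$. ∎

## 4. A Spectral Screening Algorithm

The estimator alternates between extracting directions in $\mathbb R^q$ from a set of blocks and discarding the blocks that those directions already explain. Each discard removes noise, so weaker directions can emerge in the next round.

Every step uses a fresh copy of the data. To obtain $j$ copies, draw independent matrices $\xi_1,\dots,\xi_j$ with $N(0,j/n)$ entries and form $Y+\xi_i-\bar\xi$. These are independent, with mean $\Theta$ and entrywise variance $j/n$. We write $\Pi_U^\perp$ for the projection onto the orthogonal complement of $U$.

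---

**Spectral Screening Algorithm**

*Input:* The matrix $Y$, the sample size $n$, and the levels and groups.

*Initialize* $J=\lceil\log_2N\rceil+1$, and form copies $Y^{(0)},\dots,Y^{(2J)}$ of variance $\sigma^2=(2J+1)/n$.

*For each* level, and each of its three partitions into blocks of a common size $b$, set $U=\{0\}$ and declare all blocks active. *For $i=1,\dots,J$:*

1. Let $S$ be the union of the active blocks. Enlarge $U$ by the eigenvectors of $Y_S^{(2i-1)\top}Y_S^{(2i-1)}-\sigma^2|S|I_q$ with eigenvalue above $\Delta(S)=\ell^2\sigma^2(\sqrt{q|S|}+q)$.
2. Deactivate every block $B$ for which $\|Y_B^{(2i)}\Pi_U^\perp\|_F^2-\sigma^2b(q-\dim U)$ is at most $\tau_b=\ell^3\sigma^2\sqrt{qb}$.

*Output:* $\hat\Theta=\sum_w\operatorname{thr}(Y^{(0)}w)\,w^\top$, with threshold $2\ell\sigma$. Here $w$ runs over an orthonormal basis of the sum $V$ of the $3L$ final spaces $U$.

---

*Figure 1. The estimator. It uses neither $\mathcal F$ nor $r$.*

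The first step is controlled by a bound that needs no eigenvalue gap. The scale $\sqrt{q|S|}$ is familiar from one-sided singular subspace estimation (Cai and Zhang, 2018).

**Proposition 4.1.** *Fix $S$ and let $\operatorname{rank}\Theta\le r$. Then w.o.p. step 1 selects at most $r$ eigenvectors, and $\|\Theta_Sw\|^2\le4\Delta(S)$ for every unit vector $w$ orthogonal to them.*

*Proof.* Write the copy as $\Theta_S+\sigma Z$, let $M$ be the matrix in step 1, and let $Q$ project onto the column space of $\Theta_S$. With probability at least $1-4e^{-x}$,

$$
\|QZ\|_{\rm sp}^2\le C(q+x),\qquad
\big\|Z^\top Z-|S|I\big\|_{\rm sp}\le C\big(\sqrt{|S|(q+x)}+q+x\big)
$$

(Vershynin, 2018, Theorems 4.4.5 and 4.6.1). Take $x=\ell^{3/2}$. For a unit vector $w$, we have $2\sigma|\langle\Theta_Sw,Zw\rangle|\le\frac12\|\Theta_Sw\|^2+2\sigma^2\|QZ\|_{\rm sp}^2$. Therefore

$$
\tfrac12\|\Theta_Sw\|^2-\Delta(S)\le w^\top Mw\le\tfrac32\|\Theta_Sw\|^2+\Delta(S).
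$$

The upper bound, applied on the kernel of $\Theta_S$, gives the first claim. The lower bound gives the second. ∎

**Proposition 4.2.** *For every solid class $\mathcal F$, of any radius $R$, and every $\Theta\in\mathcal M_r(\mathcal F)$,*

$$
\mathbb E\|\hat\Theta-\Theta\|_F^2\lesssim\mathcal I(1/n)+\min(q/n,R^2)+\mathcal U(\sqrt q/n)+n^{-\omega(1)}(1+R^2).
$$

*Proof.* Each copy is independent of the sets and subspaces with which it is used. So w.o.p. the conclusions of (2.2), (3.1) and Proposition 4.1 hold throughout the run. Since $\|\hat\Theta\|_F\le\|Y^{(0)}\|_F$, the Cauchy–Schwarz inequality bounds the contribution of the complementary event by the last term. On the good event $\dim V\le3LJr$, and (2.2) gives

$$
\|\hat\Theta-\Theta\|_F^2\lesssim r\,\mathcal I(1/n)+\|\Theta\Pi_V^\perp\|_F^2.\tag{4.1}
$$

Fix one partition. Let $m_i$ be the number of active blocks at the start of round $i$, and let $e_i=\|\Theta_S\Pi_U^\perp\|_F^2$ after step 1 of that round. Proposition 4.1 and (3.1) give

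$$
e_i\le4r\ell^2\sigma^2\big(\sqrt{qbm_i}+q\big),\qquad m_{i+1}\le2e_i/\tau_b.\tag{4.2}
$$

Because $m_{i+1}$ is an integer, $\sqrt{m_{i+1}}\le m_{i+1}$. Hence

$$
e_{i+1}\le(8r/\ell)\,e_i+4r\ell^2\sigma^2q.
$$

For large $n$ the first coefficient is at most $1/2$. Also $e_1\le8r\ell^2\sigma^2q\sqrt N$, so $e_J\le16r\ell^2\sigma^2q$.

Let $A$ be the union, over all partitions, of the blocks still active at the end. Since each $U$ is contained in $V$, we have shown that $\|\Theta_A\Pi_V^\perp\|_F^2\lesssim q/n$.

Now take a unit vector $w\perp V$, and let $\theta$ be $\Theta w$ with its entries in $A$ set to zero. By solidity, $\theta\in\mathcal F$. A block $B$ either stayed active, so that $\theta_B=0$, or was deactivated, so that $\|\theta_B\|^2\le2\tau_{|B|}$ by (3.1). Thus $\theta$ is invisible at $2\ell^3\sigma^2\sqrt q$, and

$$
\|\Theta_{A^c}\Pi_V^\perp\|_F^2\le r\,\mathcal U(2\ell^3\sigma^2\sqrt q)\lesssim\mathcal U(\sqrt q/n).
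$$

Finally, $\|\Theta\Pi_V^\perp\|_F^2\le rR^2$ in all cases. Substituting in (4.1) completes the proof. ∎

## 5. Minimax and Polynomial Time Risk Bounds

We first allow unlimited computation. The upper bound here follows the model selection argument of Bunea, She and Wegkamp (2012).

**Proposition 5.1.** *For solid $\mathcal F$, the minimax risk over $\mathcal M_r(\mathcal F)$ is $\approx\mathcal E(1/n)+\min(q/n,R^2)$.*

*Proof.* The matrices $\theta e_1^\top$ give the lower bound $\mathcal E(1/n)$. Fixing $\theta$ with $\|\theta\|\ge R/2$ and varying $u$ in $\theta u^\top$ gives a $q$-dimensional normal mean problem on a ball of radius at least $R/2$. Its risk is at least $c\min(q/n,R^2)$.

For the upper bound, let $\tilde\Theta$ minimize $\|Y-B\|_F^2+\operatorname{pen}(B)$ over matrices of rank at most $r$, where $\operatorname{pen}(B)$ is $r\ell^2/n$ times the number of nonzero rows. By a union bound, w.o.p. $\|W_S\|_{\rm sp}^2\le C(q+|S|\ell^{3/2})$ for all $S$.

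Let $B$ retain the rows of $\Theta$ with energy above $r/n$, and let $S$ be the union of the row supports of $B$ and $\tilde\Theta$. Their difference has rank at most $2r$, so

$$
2n^{-1/2}\langle W,\tilde\Theta-B\rangle\le\tfrac14\|\tilde\Theta-B\|_F^2+8r\|W_S\|_{\rm sp}^2/n.
$$

Compare the criterion at $\tilde\Theta$ and at $B$. The penalty absorbs the term proportional to the support size of $\tilde\Theta$, leaving

$$
\|\tilde\Theta-\Theta\|_F^2\lesssim\sum_\lambda\min(\|\Theta_\lambda\|^2,r/n)+rq/n.\tag{5.1}
$$

The exceptional event is negligible because $\|\tilde\Theta\|_F\le2\|Y\|_F$. Expanding in an orthonormal basis of the row space bounds the sum by $r^2\mathcal I(1/n)$. When $R^2<q/n$, use the zero estimator instead. ∎

The computational bound uses the partite hypergraph planted clique problem. There are $\nu$ vertices, divided into $\kappa$ known parts of equal size. Under the null, each $d$-subset is a hyperedge independently with probability $1/2$. Under the alternative, one vertex is also chosen uniformly from each part, and every $d$-subset of the chosen vertices is made a hyperedge.

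**Conjecture HPC.** *For fixed $d\ge3$ and $c>0$, no randomized polynomial time test has both error probabilities tending to zero along a sequence with $\nu\to\infty$ and $\kappa\le\nu^{1/2-c}$.*

This is the $k$-HPC assumption of Brennan and Bresler (2020, Conjecture 2.3), with a polynomial margin. To cover arbitrary sequences of classes, we let the test be told the sizes used below, which take polylogarithmically many bits. In the examples these sizes are explicit.

**Proposition 5.2.** *Assume Conjecture HPC, and let $\mathcal F$ be symmetric. For every $\varepsilon>0$, every polynomial time estimator has maximal risk over $\mathcal M_1(\mathcal F)$ at least $n^{-\varepsilon}\mathcal U(\sqrt q/n)$ for all large $n$.*

*Proof.* Put $v=\sqrt q/n$, and suppose that the risk is below $n^{-\varepsilon}\mathcal U(v)$ along a subsequence. Since $\mathcal U(v)\le R^2$, the lower bound in Proposition 5.1 forces

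$$
\mathcal U(v)\ge cn^{\varepsilon}q/n.\tag{5.2}
$$

*Sizes.* Take $s,k,t,P,D$ from Proposition 3.1 and let $K=skt$. By (5.2), $K\ge1$. Write $K=K_1K_2$ with $K_1=\min(s,K)$ and $K_2=\max(1,kt)$. Then

$$
K_1\le s,\qquad K_2\le k,\qquad K_2^2\le D,\qquad K_1^2K_2^2\le PD.\tag{5.3}
$$

For a small fixed $\delta>0$, let $h$ be the least power of two above $n^\delta$, and $H$ the least power of two above $h^{1+\delta}$. Put $K_0=\sqrt q$. For $j=0,1,2$, let $d_j$ be the largest integer with $(hH)^{d_j}\le K_j^2$. Then

$$
n^{-C\delta}K_j\le h^{d_j}\le K_j,\tag{5.4}
$$

with $C$ depending only on $C_0$. The sum $d=d_0+d_1+d_2$ is bounded, and by (5.2) it is at least 3 when $\delta$ is small. Pass to a subsequence on which $d$ is constant.

Take a hypergraph with $dh$ parts of size $H$. These sizes are covered by the conjecture, and $n$ is polynomial in them. Divide the parts into $d$ sets of $h$, and keep the hyperedge indicators with one vertex in each set. They form an array with $d$ modes. An index in mode $j$ is a pair consisting of a *position* $x_j\in[h]$ and a *label* $y_j\in[H]$. The planted entries are those with $y_j=f_j(x_j)$ for all $j$, where the $f_j$ are independent uniformly random functions.

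*Gaussian entries.* We use the device of Ma and Wu (2015). Let $\mu=1/\ell$, and let $\varphi$ be the standard normal density. Replace each 1 by a draw from $N(\mu,1)$, and each 0 by a draw from the density proportional to $[2\varphi(z)-\varphi(z-\mu)]_+$, obtained by rejection sampling. The bracket is negative only for $z>(\log2)/\mu$, so a fair bit becomes $N(0,1)$ up to total variation $n^{-\omega(1)}$. We may therefore treat the array as standard Gaussian noise, plus $\mu$ on the planted entries. The same is true for any smaller $\mu$.

*Arrangement as a matrix.* Use $d_0$ modes to index columns. Call $d_1$ of the other modes the first kind, and the remaining $d_2$ the second kind. A row in the chosen level has an address of $\log_2P$ *outer* bits, naming its group, and $\log_2D$ *inner* bits, naming its place in the group. Write positions and labels in binary and assign their bits as follows.

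- Positions of the first kind go to outer bits.
- Positions and labels of the second kind go to inner bits.
- Labels of the first kind go to any remaining bits.
- Unused address bits are set to zero.

There is room, since (5.3) gives $h^{d_1}\le P$, $(hH)^{d_2}\le D$ and $(hH)^{d_1+d_2}\le PD$. Fill the rest of the $N\times q$ matrix with independent standard normals.

Among the address bits that hold no position, choose $\log_2(s/h^{d_1})$ outer bits and $\log_2(k/h^{d_2})$ inner bits. Apply the orthogonal Walsh–Hadamard transform in the chosen bits, and divide by $\sqrt n$. The result $Y$ has the form (2.1), with $\Theta=0$ under the null and $\Theta=\theta u^\top$, $\|u\|=1$, under the alternative.

We check that $\theta\in\mathcal F$. On its support, the position bits and the chosen bits are free, and they determine all the others. Each remaining outer bit is zero or belongs to a label of the first kind, so it is determined by outer position bits. Hence exactly $s$ groups are nonzero, and each has exactly $k$ nonzero entries. Their common square is

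$$
\frac{\mu^2h^d}{n\,sk}\le\frac{K\sqrt q}{n\,sk}=tv.
$$

Proposition 3.1 now gives $\theta\in\mathcal F$. For small $\delta$, (3.2) and (5.4) also give

$$
\|\Theta\|_F^2=\mu^2h^d/n\ge n^{-\varepsilon/2}\,\mathcal U(v).\tag{5.5}
$$

*The test.* With fresh noise $W'$, form $Y^\pm=(Y\pm n^{-1/2}W')/\sqrt2$. These are independent observations from (2.1) with mean $\Theta/\sqrt2$. Apply the estimator to $Y^+$, call the result $\check\Theta$, and reject when

$$
\sqrt n\,\langle\check\Theta,Y^-\rangle>\ell\,\|\check\Theta\|_F.\tag{5.6}
$$

Under the null this has probability at most $\mathbb P(N(0,1)>\ell)$. Under the alternative, (5.5) and Markov's inequality give $\|\check\Theta-\Theta/\sqrt2\|_F=o_P(\|\Theta\|_F)$. Since $n\|\Theta\|_F^2\ge cn^{\varepsilon/2}$ by (5.2), the test rejects with probability tending to one. This contradicts the conjecture. ∎

Propositions 3.2, 4.2, 5.1 and 5.2 together give the main result.

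**Theorem 5.3.** *Let $\mathcal F$ be symmetric and $r$ fixed, and put*

$$
\mathcal R=\mathcal E(1/n)+\min(q/n,R^2),\qquad
\mathcal R_{\rm poly}=\mathcal R+\mathcal T(\sqrt q/n).
$$

1. *The minimax risk over $\mathcal M_r(\mathcal F)$ is $\approx\mathcal R$.*
2. *The polynomial time estimator of Figure 1 has maximal risk $\lesssim\mathcal R_{\rm poly}$.*
3. *Under Conjecture HPC, every polynomial time estimator has maximal risk at least $n^{-\varepsilon}\mathcal R_{\rm poly}$, for each $\varepsilon>0$ and all large $n$.*

The noise level $\sqrt q/n$ also emerges from a calculation that uses no conjecture. Let $\Theta=\theta u^\top$, with $u$ uniform on the sphere and $\theta$ drawn independently from any bounded prior invariant under $\theta\mapsto-\theta$. By Kunisky, Wein and Bandeira (2019), the projection of the likelihood ratio onto polynomials of degree at most $g$ has squared norm

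$$
\sum_{j\le g}\frac{n^j}{j!}\,\mathbb E\langle\theta,\theta'\rangle^j\,\mathbb E\langle u,u'\rangle^j
\le\mathbb E\exp\Big(\frac{\langle\theta,\theta'\rangle}{\sqrt{q/g}\,/n}\Big).
$$

The inequality holds because odd terms vanish and $\mathbb E\langle u,u'\rangle^j\le(j/q)^{j/2}$. The right side is the single response second moment in (3.3), at variance $\sqrt{q/g}/n$.

## 6. Working with a Random Design

Now observe independent pairs with $Y^{(i)}=m(X^{(i)})+N(0,I_q)$, where $X$ has a density on $[0,1]^p$ between two positive constants. Suppose that the values of $m$ span at most $r$ dimensions, and that $w^\top m$ lies in a function class $\mathcal G$ whenever $\|w\|\le1$. The loss is integrated squared error, and estimators return finitely many basis coefficients.

**Proposition 6.1.** *Let $\psi_1,\dots,\psi_N$ be efficiently computable and orthonormal in $L^2[0,1]^p$, with $\sum_\lambda\psi_\lambda^2\le n/\ell^2$. Suppose that, for a symmetric $\mathcal F$ and a constant $C\geq 0$, every $f\in\mathcal G$ has coefficient vector in $\ell^C\mathcal F$ and squared truncation error $\lesssim\mathcal E(1/n)$. Suppose also that $\mathcal G$ contains $\sum_\lambda\theta_\lambda\psi_\lambda$ for all $\theta\in\ell^{-C}\mathcal F$. Then the three bounds of Theorem 5.3 hold in this model, the last provided the design can be sampled in polynomial time.*

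*Proof.* Let $\Psi$ be the $n\times N$ design matrix. By the matrix Chernoff inequality (Tropp, 2012), the eigenvalues of $\Psi^\top\Psi/n$ lie between positive constants, except with probability $2Ne^{-c\ell^2}$. In both reductions below we return zero unless they lie in $[1/\ell,\ell]$.

For the upper bounds, compute the least squares coefficients and add Gaussian noise to make their errors independent with variance $\ell/n$. Given the design, their mean is $\Theta+\Gamma$, where $\Gamma$ comes from the truncated part of $m$. On the event just described, $\|\Gamma\|_F^2$ is at most $\ell$ times the empirical squared truncation error, so its expected contribution is $\lesssim\mathcal E(1/n)$. The rows of $\Theta+\Gamma$ lie in the span of the values of $m$. Thus $\Theta+\Gamma\in\mathcal M_r(\mathcal F')$ for the solid class

$$
\mathcal F'=\ell^C\mathcal F+\{z:\|z\|\le\|\Gamma\|_F\}.
$$

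Dilation by $\ell^C$ changes $\mathcal I$ and $\mathcal U$ by at most $\ell^{2C}$. If $\theta=f+z\in\mathcal F'$, the vector with entries $\operatorname{sign}(\theta_\lambda)\min(|f_\lambda|,|\theta_\lambda|)$ lies in $\ell^C\mathcal F$, is within $\|z\|$ of $\theta$, and is invisible whenever $\theta$ is. So adding the ball changes each of $\mathcal I$, $\mathcal U$ and $R^2$ from $x$ to at most $2x+2\|\Gamma\|_F^2$. Apply Proposition 4.2 and (5.1) conditionally on the design.

For the lower bounds, start from (2.1), draw a design, and form $\ell^{-C-1}\Psi Y$. Each column has noise covariance at most $I_n$, so adding Gaussian noise produces regression data with coefficient matrix $\ell^{-C-1}\Theta$. A regression estimator thus gives an estimator in (2.1) whose risk is larger by at most a power of $\ell$ and a negligible additive term. ∎

## 7. Examples

### 7.1 Besov Classes and Bounded Variation

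Fix $p$, let $q\le n$, and expand each additive component in periodized compactly supported wavelets. The constant function forms its own level. The Besov body with parameters $\pi\ge1$ and $\alpha\ge\max(1/\pi,1/2)$ requires each group of size $D$ to have $\ell_\pi$ norm at most

$$
\rho_D=D^{-(\alpha+1/2-1/\pi)}.
$$

Keeping the levels with $D\le n/\ell^3$ costs $\lesssim1/n$, so Proposition 6.1 applies. With Haar wavelets and $\alpha=\pi=1$, it also applies to the class $\|f\|_\infty+\operatorname{TV}(f)\le1$.

Suppose $\pi\le2$. Up to constants, an invisible vector has energy at most $\min(v\sqrt D,\ v^{1-\pi/2}\rho_D^\pi)$ on a level. Where these two bounds cross, they are attained by $\sqrt D$ entries of square $v$. For $\pi\ge2$, the second bound becomes $D^{-2\alpha}$, and a constant vector is extremal. Hence

$$
\mathcal T(v)\approx v^{4\alpha'/(4\alpha'+1)},\qquad
\alpha'=\alpha-\Big(\frac1{2\pi}-\frac14\Big)_+,
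$$

which is the testing rate of Lepski and Spokoiny (1999). Replacing $v\sqrt D$ by $vD$ gives $\mathcal I(v)\approx v^{2\alpha/(2\alpha+1)}$. Therefore

$$
\mathcal R_{\rm poly}\approx n^{-\frac{2\alpha}{2\alpha+1}}+\frac qn+\Big(\frac{\sqrt q}{n}\Big)^{\frac{4\alpha'}{4\alpha'+1}}.
$$

For $q=n^\gamma$, the last term dominates by a power of $n$ exactly when

$$
\frac{2\alpha'-\alpha}{\alpha'(2\alpha+1)}<\gamma<\frac1{2\alpha'+1}.
$$

This interval is nonempty if and only if $\pi<2$. That is also the range in which linear smoothers are suboptimal for one response (Donoho and Johnstone, 1998). For bounded variation the interval is $2/9<\gamma<2/5$. At $\gamma=1/3$ the minimax rate is $n^{-2/3}$ and the polynomial time rate is $n^{-5/8}$.

### 7.2 Growing Rank

For Besov bodies we can also determine the dependence on the rank.

**Proposition 7.1.** *In model (2.1), take the Besov body above with $p=1$ and $\pi\le2$. Let $r\le\sqrt q$ and $r^{2\alpha}q\le n$. Then the conclusions of Theorem 5.3 hold with*

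$$
\mathcal R=rn^{-\frac{2\alpha}{2\alpha+1}}+\frac{rq}n,\qquad
\mathcal R_{\rm poly}=\mathcal R+r^{1-\chi}\Big(\frac{\sqrt q}n\Big)^{\frac{4\alpha'}{4\alpha'+1}},\qquad
\chi=\frac{2/\pi-1}{4\alpha'+1}.
$$

*Proof.* Put $v=\sqrt q/n$. Let $D_*$ solve $r^{1-\pi/2}v^{\pi/2}\sqrt D=\rho_D^\pi$, so that the extra term is $rv\sqrt{D_*}$. Averaging the constraint on $\Theta w$ over a standard Gaussian $w$ in the row space shows that, on a level of size $D$,

$$
\sum_\lambda\|\Theta_\lambda\|^\pi\le Cr^{\pi/2}\rho_D^\pi.\tag{7.1}
$$

*Minimax risk.* By (7.1), the row norms divided by $C\sqrt r$ form a member of $\mathcal F$. So (5.1), which holds for every $r$, gives the upper bound.

For the lower bound, note that $\mathcal F$ contains the Euclidean ball of radius $D^{-\alpha}$ on each level. Put independent entries $\pm1/(\ell\sqrt n)$ either on $r$ columns of the level with $D\asymp n^{1/(2\alpha+1)}$, or on $r$ rows of the level with $r\le D<2r$. In both cases the spectral norm is w.o.p. at most $D^{-\alpha}$. Estimators may be clipped to the cube, so the exceptional event is negligible. The two Bayes risks give the two terms of $\mathcal R$.

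*The algorithm.* Inequalities (4.1) and (4.2) hold for every $r$. For $b=1$, the arithmetic–geometric mean inequality turns (4.2) into

$$
e_{i+1}\le e_i/2+16r^2\ell\sigma^2\sqrt q+4r\ell^2\sigma^2q.
$$

The rows that remain active thus have residual energy $\lesssim rq/n$. Each other row has residual energy $\lesssim v$, so by (7.1) their total on a level is $\lesssim v^{1-\pi/2}r^{\pi/2}\rho_D^\pi$. We use this bound for $D>D_*$. For $D\le D_*$, the first round already bounds the residual energy of the whole level by $\lesssim rv\sqrt D+rq/n$.

*Hardness.* Suppose a polynomial time estimator has risk below $n^{-\varepsilon}rv\sqrt D$ along a subsequence, where $D$ is the power of two in $(D_*/2,D_*]$. The minimax bound forces $\sqrt D\gtrsim n^\varepsilon\sqrt q$.

Run the construction of Proposition 5.2 with $P=s=t=1$ and $k$ the largest power of two not exceeding $\sqrt D$, omitting the Hadamard transform. Under the alternative, $Y^\pm$ have mean $\eta G_1$, where $\eta=\mu/\sqrt{2n}$ and $G_1=\mathbf 1_{A_1}\mathbf 1_{B_1}^\top$. The sizes $|A_1|\le\sqrt D$ and $|B_1|\le\sqrt q$ are within a factor $n^{O(\delta)}$ of these bounds. A given index lies in $A_1$ with probability at most $1/|A_1|$, and likewise for $B_1$.

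Draw independent copies $G_2,\dots,G_r$ and add $\eta\sum_{i\ge2}G_i$ to $Y^+$. Its mean becomes $\Theta=\eta\sum_iG_i$. By a Chernoff bound, w.o.p. no index lies in more than $\Lambda=n^{C\delta}$ of the $A_i$, or of the $B_i$. Choose $\mu=\Lambda^{-2}$. On this event, a unit vector $w$ has $\sum_i\langle\mathbf 1_{B_i},w\rangle^2\le\Lambda\sqrt q$. Hölder's inequality then gives

$$
\|\Theta w\|_\pi^\pi\le\eta^\pi\Lambda^{\pi-1}\sqrt D\;r^{1-\pi/2}(\Lambda\sqrt q)^{\pi/2}\le\rho_D^\pi,
$$

so $\Theta\in\mathcal M_r(\mathcal F)$.

Let $E$ be the error of the estimator on these data, and put $e=\|\eta G_1\|_F^2\ge n^{-O(\delta)}v\sqrt D$. For small $\delta$ the risk is $o(re/\Lambda)$. Bounded overlap gives $\sum_i\langle E,\eta G_i\rangle^2\le\Lambda e\|E\|_F^2$. The pairs $(E,G_i)$ have a common distribution, and the overlap event is symmetric in the $G_i$. Hence $\langle E,\eta G_1\rangle=o_P(e)$.

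Subtracting the known terms from the estimate leaves $\check\Theta=\eta G_1+E$. With probability tending to one, $\langle\check\Theta,\eta G_1\rangle\ge c\sqrt{e/r}\,\|\check\Theta\|_F$. Since $ne/r\ge n^{\varepsilon/2}$, the test (5.6) again contradicts the conjecture. ∎

At $q=n^{1/(2\alpha+1)}$, the ratio of the two risks is $\approx(\sqrt q/r)^\chi$. The gap is largest at rank one and closes at rank $\sqrt q$.

### 7.3 Sparse Additive Models

With many covariates, a gap occurs even for Sobolev components. We work in model (2.1) with fixed rank and $q\le n$, keeping levels up to a large power of $n$.

Suppose that at most $s$ of the $p$ components are nonzero, each in a unit Sobolev ball of order $\alpha$. The largest invisible energy on a level is of order $\min(sD^{-2\alpha},\ sv\sqrt D,\ v\sqrt{pD})$, attained by a vector that is constant on $s$ groups. Maximizing over $D$ gives

$$
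\mathcal R_{\rm poly}\approx sn^{-\frac{2\alpha}{2\alpha+1}}+\frac qn+s\Big(\frac{\sqrt q}{n}\min\Big\{1,\frac{\sqrt p}{s}\Big\}\Big)^{\frac{4\alpha}{4\alpha+1}},
$$

where the first two terms are the minimax risk. For the single response testing problem, see Gayraud and Ingster (2012).

Finally, take $\alpha=2$ and replace sparsity by $\sum_j\|f_j\|_2\le\beta$. For bounded rank this is equivalent, up to a constant, to bounding the first functional nuclear norm penalty of Foygel et al. Let $1\le\beta\le\sqrt n$ and $p\ge n^2$. An invisible group has energy at most $\min(D^{-4},v\sqrt D)\le v^{8/9}$, so a level has invisible energy at most $\beta v^{4/9}$. This is attained, up to a constant, with about $\beta v^{-4/9}\le\sqrt p$ groups. In the same way, $\mathcal I(1/n)\approx\beta n^{-2/5}$. Thus

$$
\mathcal R\approx\beta n^{-2/5}+q/n,\qquad
\mathcal R_{\rm poly}\approx\mathcal R+\beta(\sqrt q/n)^{4/9}.
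$$

Let $q=n^\gamma$ with $1/5<\gamma<1$. Up to factors $n^{o(1)}$, consistent estimation allows $\beta$ to grow as $n^{2/5}$. Under the conjecture, polynomial time estimation allows only $(n/\sqrt q)^{4/9}$.

## 8. Summary

For every symmetric class, the risk of polynomial time reduced rank regression is determined by two single response problems: estimation at noise variance $1/n$, and testing at noise variance $\sqrt q/n$. One spectral screening algorithm attains this risk adaptively. On the Besov scale, the testing term can dominate exactly when linear smoothing is suboptimal.

The computational lower bounds are conditional on Conjecture HPC, and logarithmic factors have not been optimized. Growing rank was treated only for Besov bodies. Whether a similar formula holds for solid classes without permutation symmetry remains open.
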